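# Parameter Space for Stacked LSTM: Generic Networks Are Determined by Their Outputs up to Signed Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks with ReLU activations are invariant to positive rescaling of weights, and so they can be represented in a path space whose dimension is smaller than the number of weights. The corresponding question for Long Short-Term Memory (LSTM) networks was left for future work. It is hardest for language models, whose inputs are discrete tokens, because classical identifiability proofs vary the input continuously. In this work, we answer it for stacked LSTM of any depth and widths with zero initial state. Consider an architecture with $P$ weights, $n_1$ cells in the first layer and one scalar output. Fix any set of at least $P+2$ token strings that satisfy a simple separation condition, with every token ending at least $4n_1+2$ of them. We prove that, for almost every network, the exact outputs on these strings determine the weights within the architecture, up to permutations and sign flips of cells. Fewer than $P$ outputs cannot do so. We also prove that $P$ suitable strings already give a Jacobian of rank $P$, so LSTM has no lower-dimensional path space. Finally, we determine all the symmetries of almost every LSTM language model with a learned embedding and an untied softmax layer.

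## 1 Introduction

Different weights of a neural network can compute the same function. For ReLU networks, the best-known reason is positive scale-invariance. Meng et al. (2018) removed this redundancy from feedforward networks by using the values of basis paths as parameters. The paper *Path Space for Recurrent Neural Networks with ReLU Activations* (Anonymous) extended the construction to recurrent neural networks (RNN) and obtained a space of dimension #(weights) − #(hidden nodes). It named LSTM as a structure to be studied next.

To find the right parameter space for LSTM (Hochreiter & Schmidhuber, 1997; Gers et al., 2000), one needs to know all of its symmetries. Each cell multiplies three sigmoid gates with other signals, so a change in one gate might be compensated in another gate, layer or time-step.

However, the usual way to exclude such compensation does not apply. Identifiability proofs for smooth networks study the output as a function of a real input, through its asymptotics or its complex singularities. A language model is only evaluated on strings of tokens. Each string supplies one transcendental equation in the weights, and counting equations does not show that the solution is unique.

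In this work, we prove uniqueness for almost every stacked LSTM by treating the outputs on fixed strings as functions of the weights. We proceed in three steps. First, we show that the gates at new time-steps are algebraically independent of the earlier ones. This implies that the Jacobian has full rank. Second, we show that if another network of the same architecture has the same outputs, then its gates are algebraic over the weights and gates of the first network. Third, we use a further string to match the two networks cell by cell.

The strings must satisfy two explicit combinatorial conditions and are otherwise arbitrary. They can be separate documents or prefixes of a single text. To the best of our knowledge, this is the first determination of the generic symmetries of stacked LSTM, even when the whole input-output function is given.

## 2 Background

In this section, we fix the model and review the related works.

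### 2.1 Stacked LSTM and Its Symmetries

Inputs are taken from a set of nonzero, pairwise non-proportional vectors in $\mathbb Q^d$. One-hot tokens are an example. Rational feature vectors with a last coordinate equal to $1$ are another. In both cases the bias of the first layer is absorbed in its input matrix.

A *string* $w$ is a finite sequence of inputs. We write $x(w)$ for its last input, $w^-$ for the string with that input removed, and $w^{--}=(w^-)^-$. We call $w$ a *child* of $w^-$.

The network has $L\ge1$ layers with $n_1,\dots,n_L\ge1$ cells. Its states vanish on the empty string. With $h^0_w=x(w)$, $b^1=0$ and $\sigma(t)=1/(1+e^{-t})$, it computes

$$z^\ell_w=W^\ell h^{\ell-1}_w+U^\ell h^\ell_{w^-}+b^\ell=(z_i,z_f,z_o,z_g)\in\mathbb R^{4n_\ell},\tag{1}$$

$$c^\ell_w=\sigma(z_f)\odot c^\ell_{w^-}+\sigma(z_i)\odot\tanh(z_g),\qquad h^\ell_w=\sigma(z_o)\odot\tanh(c^\ell_w),\tag{2}$$

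$$y_w=r\cdot h^L_w+r_0.\tag{3}$$

We collect the weights in $\theta\in\mathbb R^P$, where

$$P=4n_1(d+n_1)+\sum_{\ell=2}^L4n_\ell(n_{\ell-1}+n_\ell+1)+n_L+1 .$$

Two operations preserve every output. One can permute the cells of a layer. One can also flip the sign of a cell, by negating both the weights that produce its $z_g$ and its outgoing weights. These operations generate a finite group $\mathcal G$ of *signed permutations*.

Only the identity of $\mathcal G$ fixes a generic tuple $(r,W^L,\dots,W^2)$. Indeed, fixing $r$ forces the action on layer $L$ to be trivial, fixing $W^L$ then does the same for layer $L-1$, and so on.

### 2.2 Related Works

For ReLU networks, Neyshabur et al. (2016), Meng et al. (2018) and Anonymous use paths to handle rescaling. Grillo & Montúfar (2026) prove that feedforward ReLU architectures of width at least two attain the expected functional dimension. Kohn et al. (2026) and Dahlgren et al. (2026) study identifiability for polynomial activations.

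The closest results concern sigmoidal networks without gates. Albertini & Sontag (1993) show that the input-output behavior of a generic recurrent network determines it up to signed permutations. Fefferman (1994) and Vlačić & Bölcskei (2021) treat deep feedforward networks. These works use a continuum of inputs. Our last step borrows the idea of comparing poles from this literature. Sontag (2002) shows that $2P+1$ generic experiments distinguish whatever all experiments distinguish in an analytic family. That result needs continuously variable experiments, and it does not say which parameters are indistinguishable. For language models, Roeder et al. (2021) identify the final representation up to a linear map, but not the weights that produce it.

Regarding capacity, Collins et al. (2017) observe experimentally that the capacity of recurrent networks is proportional to the number of weights. Madden & Thrampoulidis (2024) obtain capacity bounds for two-layer networks on generic data from the rank of the Jacobian.

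Our main tool is the differential-algebraic method with which Ax (1971) proved the functional form of Schanuel's conjecture. Its use for constructing derivations follows Kirby (2010).

## 3 Parameter Space for LSTM

In this section, we define the sets of strings on which the network is observed. We then determine the dimension of the parameter space and the symmetries.

### 3.1 Definition of Test Sets

Not every large set of strings determines the weights. For example, the weights of a token that never occurs have no effect on the outputs. We use the following conditions.

**Definition 1 (Separated Strings).** *A finite set $S$ of strings is separated if each has length at least $3$ and the $2|S|$ strings $w^-,w^{--}$ $(w\in S)$ are distinct.*

The prefixes of lengths $3,5,7,\dots$ of one text are separated. So are strings of equal length that remain distinct and nonempty when their last two inputs are removed.

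**Definition 2 (Test Set).** *A separated set $S$ is a test set with slack $s$ if (1) $|S|\ge P+s$, and (2) for every proper linear subspace $A\subset\mathbb Q^d$, at least $4n_1\operatorname{codim}A+s$ strings in $S$ have their last input outside $A$.*

For one-hot tokens, item (2) says that each token ends at least $4n_1+s$ strings. Note that $4n_1$ is the number of weights belonging to one token. For one-hot tokens, test sets with slack $0$ and exactly $P$ strings always exist. Test sets with slack $2$ and exactly $P+2$ strings exist whenever $2(d-1)\le P-4n_1d$, in particular when $d\le2n_1^2$.

We write $Y_S(\theta)=(y_w(\theta))_{w\in S}$.

### 3.2 Dimension of the Parameter Space

**Theorem 1.** *Let $S$ be a test set with slack $0$. The Jacobian of $Y_S$ has rank $P$ on a dense open subset of $\mathbb R^P$ of full measure.*

Theorem 1 rules out a lower-dimensional path space. Suppose that a continuous map $\Phi$ from a nonempty open set of weights to $\mathbb R^m$ is a sufficient representation, in the sense that $\Phi(\theta)$ determines all outputs. Near a point of full rank, $Y_S$ is injective, and hence so is $\Phi$. Invariance of domain gives $m\ge P$.

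The theorem also gives an exact capacity statement. On a test set of $P$ strings, the network can fit a nonempty open set of real label vectors. On any $P+1$ strings, the label vectors it can fit have measure zero.

### 3.3 Identifying the Weights through Finitely Many Outputs

Full rank leaves open the existence of distant weights with the same outputs. The next theorem, our main result, excludes them.

**Theorem 2.** *Let $S$ be a test set with slack $2$. There is a dense open set of full measure in $\mathbb R^P$ such that, for every $\theta$ in this set and every $\theta'\in\mathbb R^P$,*

$$Y_S(\theta')=Y_S(\theta)\quad\Longleftrightarrow\quad\theta'\in\mathcal G\theta .$$

No assumption is made on $\theta'$. The bound $P+2$ is optimal up to the additive constant: if $|S|<P$, the constant rank theorem shows that almost every $\theta$ lies on a curve along which $Y_S$ is constant.

The proofs are in the Appendix, and we describe the idea here. An ordinary derivative with respect to the weights satisfies $De^\zeta=e^\zeta D\zeta$. An abstract derivation only has to respect sums and products, and Ax's method lets us prescribe how it violates this rule at each linearly independent $\zeta$. Suppose that a second network, depending analytically on the first, has the same outputs but uses unrelated exponentials. Then some derivation fixes the whole first network and perturbs the second one without changing its outputs. This perturbation adds one column to the Jacobian, and one extra string shows that the enlarged Jacobian has no such kernel vector. On a second extra string, equality of outputs becomes an identity of rational functions, whose poles identify the cells.

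**Remark.** Theorems 1 and 2 also apply to trained networks. For an analytic mini-batch loss, a gradient step is an analytic map. For all but finitely many learning rates its Jacobian determinant is not identically zero, so preimages of null sets are null. Starting from any initialization with a density, finitely many such steps almost surely avoid the exceptional sets.

## 4 Parameter Space for LSTM Language Models

A language model on $d\ge2$ tokens has an embedding $E\in\mathbb R^{n_0\times d}$. Its first layer has an input matrix $\widetilde W$ and a bias $\tilde b$, so Eq.(1) holds with one-hot inputs and the *token table*

$$W^1=\widetilde WE+\tilde b\mathbf 1^\top .$$

The next-token distribution is $\operatorname{softmax}(Rh^L_w+R_0)$, where $R$ is not tied to $E$. The token table may have low rank, so Theorem 2 does not apply directly. It can nevertheless be applied one token at a time.

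**Theorem 3.** *For almost every choice of weights, a second model of the same architecture has the same next-token distributions on all nonempty strings if and only if, after a signed permutation:*

1. *it has the same token table, the same $U^\ell$ for all $\ell$, and the same $W^\ell,b^\ell$ for $\ell\ge2$;*
2. *its matrix $(R,R_0)$ differs by adding one common vector to all rows.*

*If $n_0\le\min(4n_1,d-1)$, then for almost every model the token table determines $(\widetilde W,E,\tilde b)$ up to an invertible affine change of the embedding coordinates.*

Under the last condition, the generic dimension of the parameter space is therefore

$$\#(\text{weights})-n_0(n_0+1)-(n_L+1).$$

This is the counterpart for LSTM language models of #(weights) − #(hidden nodes). All the continuous redundancy lies in the embedding and the softmax.

## 5 Conclusion

In this paper, we determine the parameter space of stacked LSTM outside a set of measure zero. We highlight three conclusions. (1) **LSTM cells have no generic continuous symmetry.** Their weight space already has the smallest possible dimension. (2) **About one output per weight determines the network.** This holds on every test set with slack $2$, with no continuous variation of the input. (3) **The generic symmetries of LSTM language models are explicit.** They are signed permutations, refactorizations of the token table and shifts of the logits.

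These results concern exact outputs and networks of the same architecture. They do not describe the exceptional set, and they give neither an efficient recovery algorithm nor a bound on sensitivity to noise.

## References

F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6, 1993.

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

J. Collins, J. Sohl-Dickstein, and D. Sussillo. Capacity and trainability in recurrent neural networks. In *ICLR*, 2017.

I. Dahlgren, G. L. Marchetti, and K. Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.

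C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

F. A. Gers, J. Schmidhuber, and F. Cummins. Learning to forget: Continual prediction with LSTM. *Neural Computation*, 12, 2000.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Computation*, 9, 1997.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42, 2010.

K. Kohn, G. L. Marchetti, A. Massarenti, and M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 6, 2024.

Q. Meng, S. Zheng, H. Zhang, W. Chen, Z.-M. Ma, and T.-Y. Liu. G-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. arXiv:1802.03713, 2018.

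B. Neyshabur, Y. Wu, R. Salakhutdinov, and N. Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. In *NIPS*, 2016.

G. Roeder, L. Metz, and D. P. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65, 1976.

E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

# Appendix

## A Preliminaries

### A.1 Derivations

Let $\mathcal O$ be the ring of real-analytic functions on an open ball in $\mathbb R^P$, and let $F$ be its fraction field. A *network* will mean a tuple $\theta\in\mathcal O^P$ that maps the ball diffeomorphically onto an open set. All quantities in Eq.(1)–(3) then belong to $\mathcal O$. All subfields below contain $\mathbb R$.

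A *derivation* is an $\mathbb R$-linear map $D:F\to F$ satisfying the product rule. The partial derivatives $\partial/\partial\theta_j$ are examples. We say that $D$ *kills* $a$ if $Da=0$. In characteristic zero, $a$ is algebraic over a subfield $k$ exactly when every derivation that kills $k$ also kills $a$.

For $\zeta\in\mathcal O$, put

$$\lambda_D(\zeta)=\frac{De^\zeta}{e^\zeta},\qquad q_D(\zeta)=\lambda_D(\zeta)-D\zeta .$$

We call $q_D$ the *defect* of $D$. Both expressions are $\mathbb Q$-linear in $\zeta$, vanish on $\mathbb R$, and are $F$-linear in $D$. Partial derivatives have zero defect. Since $\sigma(\zeta)$ and $\tanh\zeta$ are rational functions of $e^\zeta$,

$$D\sigma(\zeta)=\sigma(\zeta)(1-\sigma(\zeta))\lambda_D(\zeta),\qquad D\tanh\zeta=(1-\tanh^2\zeta)\lambda_D(\zeta).\tag{4}$$

We use two published results.

**Fact 1** (Ax, 1971; Rosenlicht, 1976, Proposition 4). *Let $c_1,\dots,c_m\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $u_j\in F^\times$ and $v\in F$. If $\sum_jc_j\,du_j/u_j+dv=0$ in the module of Kähler differentials $\Omega_{F/\mathbb R}$, then every $u_j$ is algebraic over $\mathbb R$.*

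**Fact 2** (van den Dries & Miller, 1994; van den Dries, 1998). *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and has definable choice and analytic cell decomposition. In particular, the closure of a definable set with empty interior has measure zero, and a definable map on a nonempty open set is analytic on some ball.*

The first lemma is the core of Ax's argument. We include the proof.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m\in\mathcal O$ be $\mathbb Q$-linearly independent modulo $\mathbb R$. Then there is a derivation $D$ with any prescribed values of $D\theta\in F^P$ and $q_D(\zeta_1),\dots,q_D(\zeta_m)\in F$.*

*Proof.* Let $\omega_j=de^{\zeta_j}/e^{\zeta_j}-d\zeta_j\in\Omega_{F/\mathbb R}$. Derivations correspond to $F$-linear functionals on $\Omega_{F/\mathbb R}$, and $D$ takes the value $q_D(\zeta_j)$ on $\omega_j$. It suffices to show that the $\omega_j$ are independent over $F$, because $D\theta$ can then be adjusted by adding a combination of partial derivatives.

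Take a relation $\sum a_j\omega_j=0$ with the fewest nonzero terms and with one coefficient equal to $1$. A partial derivative $\partial$ acts on differentials by $\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$, and $\partial\omega_j=0$. Thus $\sum(\partial a_j)\omega_j=0$ is a shorter relation, so all $a_j$ are real constants.

Write $a_j=\sum_lm_{jl}c_l$, with integers $m_{jl}$ and $\mathbb Q$-independent reals $c_l$. By Fact 1, each $\exp(\sum_jm_{jl}\zeta_j)$ is algebraic over $\mathbb R$, and therefore constant. Hence all $m_{jl}$ vanish, a contradiction. ∎

**Lemma 2.** *Let $H\subset\mathcal O$ be a finite-dimensional $\mathbb Q$-space. Let $k$ be a subfield killed by every derivation with $D\theta=0$ and zero defect on $H$. Suppose that $\zeta_1,\dots,\zeta_m\in\mathcal O$ are $\mathbb Q$-independent modulo $H+\mathbb R$, and that each $\zeta_j$ is algebraic over $k(e^{\zeta_1},\dots,e^{\zeta_{j-1}})$. Then the $e^{\zeta_j}$ are algebraically independent over $k$.*

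*Proof.* By Lemma 1, choose $D$ with $D\theta=0$, zero defect on $H,\zeta_1,\dots,\zeta_{j-1}$, and $q_D(\zeta_j)=1$. It kills $k$, and then successively $\zeta_1,e^{\zeta_1},\dots,e^{\zeta_{j-1}},\zeta_j$. It does not kill $e^{\zeta_j}$. So $e^{\zeta_j}$ is transcendental over $k(e^{\zeta_1},\dots,e^{\zeta_{j-1}})$. ∎

### A.2 Independence of the Gates

The *exponents at* a nonempty string $w$ are the entries of $z^\ell_w$ and $c^\ell_w$ for all $\ell$. We omit $z_f$ when $|w|=1$, since that gate multiplies zero. The exponents *along* $w$ are those at its nonempty prefixes.

For a finite prefix-closed set $T$, let $K(T)$ be the field generated by $\theta$ and the exponentials of the exponents at strings of $T$. It contains those exponents and the corresponding states and outputs.

The identity $De^\zeta=e^\zeta(D\zeta+q_D(\zeta))$ and induction along the computation give two observations.

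- The restriction of $D$ to $K(T)$ is determined by $D\theta$ and the defects of these exponents.
- If $D\theta$ and these defects lie in $K(T)$, then $D$ maps $K(T)$ into itself.

**Lemma 3.** *(a) The exponentials of the exponents along any one string are algebraically independent over $\mathbb R(\theta)$.*

*(b) Let $|w|\ge3$, and let $T$ contain $w^{--}$ but none of its children. Then the exponentials of the exponents at $w^-$ and $w$ are algebraically independent over $K(T)$.*

*Proof.* Work in a finite prefix-closed set containing all the strings concerned. Let $H_0$ be the $\mathbb Q$-span of the entries of $W^1x$ for the inputs $x$ that occur. Let $k_0$ be generated by $\theta$ and the exponentials of these entries.

Call the following functions *basic*: the entries of $c^\ell_v$; the exponents in $z^\ell_v$ for $\ell\ge2$; and the entries of $U^1h^1_v$, for each nonempty $v$ that has a child. The last ones stand for the first-layer gates of all children of $v$. Order the basic functions by time-step, then by layer, with gates before cells. Each is a rational function over $k_0$ of the exponentials of earlier ones.

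We claim that they are $\mathbb Q$-independent modulo $H_0+\mathbb R$. Otherwise, take a relation whose last term is as early as possible. By Lemma 2, the exponentials of the earlier basic functions are independent variables over $k_0$. The relation is an identity in these variables.

The variable $\exp(c^\ell_{v,j})$ occurs only through $h^\ell_{v,j}$, which occurs only linearly and only in gate exponents. So the total coefficient of $h^\ell_{v,j}$ is zero. This coefficient is a rational linear form in $\theta$. Its part involving $W^{\ell+1}$ is $a^\top W^{\ell+1}_{\cdot j}$, where $a$ is the coefficient vector of $z^{\ell+1}_v$ in the relation. For $\ell=1$, its part involving $U^1$ is $\bar a^\top U^1_{\cdot j}$, where $\bar a$ is the coefficient vector of $U^1h^1_v$. Thus all such $a$ and $\bar a$ vanish, and only cells occur in the relation.

Let $c^\ell_{v,j}$ be the last cell that occurs. By Eq.(2), it has a pole where its input gate satisfies $e^{z_i}=-1$. No other term cancels this pole:

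- If $\ell\ge2$, no other term contains the variable $e^{z_i}$.
- If $\ell=1$ and $|v|\ge2$, the variable is shared only with other children of $v^-$. For the child with input $x$, the pole lies at $-e^{-\alpha\cdot x}$, where $\alpha$ is the relevant row of $W^1$. These locations are distinct.
- If $\ell=1$ and $|v|=1$, every cell in the relation has the form $\sigma(\alpha\cdot x)\tanh(\gamma\cdot x)$ for rows $\alpha,\gamma$ of $W^1$. Continue the relation to complex weights. The polar hyperplane $\alpha\cdot x=\pi\sqrt{-1}$ belongs to only one term, because the inputs are non-proportional. Elements of $H_0+\mathbb R$ have no poles.

This proves the claim. By Lemma 2, all basic exponentials are algebraically independent over $k_0$.

In (b), the exponents at $w^-$ and $w$ equal distinct basic functions up to entries of $W^1x$. The field $K(T)$ lies in the field generated by $k_0$ and the other basic exponentials, which proves (b). The same correspondence proves (a) for all exponents except those in $z^1$ at the first step. These are independent linear forms in $\theta$. Their exponentials lie in $k_0$ and are independent over $\mathbb R(\theta)$ by Lemma 2. ∎

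To apply Lemma 3(b) to a separated set, we order its strings by length. If $v\ne w$ are in the set and $|v|\le|w|$, then no child of $w^{--}$ is a prefix of $v$. Otherwise $w^{--}$ would equal $v^-$ or $v^{--}$.

## B Proof of Theorems

### B.1 Proof of Theorem 1

We first propagate the equation $Dy_w=0$ backward through the network.

**Lemma 4.** *Consider the last $m\ge2$ steps of a string $w$, and a derivation $D$ with $Dy_w=0$. Let $k$ be a subfield over which the exponentials of the exponents in these steps are algebraically independent. Suppose that $k$ contains $\theta$ and the states just before these steps, the images of both under $D$, and the defects of the exponents in these steps.*

*Then $\lambda_D$ vanishes on those exponents, and*

$$\begin{gathered}Dr=0,\quad Dr_0=0,\quad DU^\ell=0\ \ (\ell\ge1),\quad DW^\ell=0\ \ (\ell\ge2),\\ Db^\ell=-q_D(z^\ell_w)\ \ (\ell\ge2),\qquad (DW^1)\,x(w)=-q_D(z^1_w).\end{gathered}\tag{5}$$

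*Proof.* Order the *sites* $s=(t,\ell)$ in these steps by time and then by layer. Let $k_s$ be generated by $k$ and the exponentials at earlier sites. At site $s$, denote the four gate values by $i,f,o,g$, and put $\tau=\tanh c$. Their entries are algebraically independent over $k_s$. By induction, $k_s$ contains $\lambda_D(z)$, the previous cell state $c^-$, and $Dc^-$. Consequently $\lambda_D(c)\in k_s[i,f,g]$.

*Claim.* Suppose that $D(\sum_ja_jh_j)\in k_s$ at site $s$, where $a_j\neq0$ and $a_j,Da_j\in k$ for all $j$. Then $Da=0$, and $\lambda_D$ vanishes on all exponents at $s$.

By Eq.(4), the expression equals

$$\sum_j\Big[(Da_j)o_j\tau_j+a_j\lambda_D(z_{o,j})o_j(1-o_j)\tau_j+a_j\lambda_D(c_j)o_j(1-\tau_j^2)\Big].$$

The coefficient of $\tau_j^2$ gives $\lambda_D(c_j)=0$. The coefficients of $o_j^2\tau_j$ and $o_j\tau_j$ then give $\lambda_D(z_{o,j})=0$ and $Da_j=0$. Hence $Dc_j=-q_D(c_j)\in k$. Dropping the index $j$, we also have

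$$Dc=\lambda_D(z_f)f(1-f)c^-+f\,Dc^-+\lambda_D(z_i)i(1-i)g+\lambda_D(z_g)i(1-g^2).$$

The coefficients of $f^2$, $i^2g$ and $ig^2$ finish the claim. Here $c^-\ne0$ for $t\ge2$ by Lemma 3(a), and the forget gate is absent for $t=1$.

At any site where the claim applies, $Dh=0$ and $Dz=-q_D(z)\in k$.

Apply it first at the last step in layer $L$, with $a=r$. This gives $Dr=0$ and then $Dr_0=0$. Once it has been applied at $(t,\ell)$ with $\ell\ge2$, Eq.(1) shows that it applies at $(t,\ell-1)$, with $a$ any row of $W^\ell$ whose gate is present. Once all layers at time $t$ are treated, Eq.(1) gives $D(U^\ell h^\ell_{t-1})\in k$. If step $t-1$ is among those considered, the claim therefore applies at $(t-1,\ell)$, with $a$ any row of $U^\ell$.

This reaches every site and proves the first line of Eq.(5). Applying $D$ to Eq.(1) at $w$ gives the second line. ∎

In what follows, defects "on $S$" are defects of the exponents along the strings of $S$.

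**Lemma 5.** *Let $S$ be separated with $|S|\ge p$. Let $D_1,\dots,D_p$ be derivations with $D_j\theta\in\mathbb Q^P$ and rational defects on $S$. Suppose that $D=\sum a_jD_j$ kills all $y_v$, $v\in S$, where $0\ne a\in F^p$. Then Eq.(5) holds for $D$ at some $w\in S$.*

*Proof.* Order the rows of the matrix $(D_jy_v)_{v,j}$ by the length of $v$. Its rank is less than $p$, so some row $w$ is a linear combination of earlier rows. Let $T$ consist of the prefixes of the earlier strings and of $w^{--}$, and put $k=K(T)$.

Every $D_j$ maps $k$ into itself, so the earlier rows have entries in $k$. Their common kernel therefore has a basis of vectors $\hat a\in k^p$. For each of these, $\sum\hat a_jD_j$ kills $y_w$, maps $k$ into itself, and has defects in $k$. By Lemmas 3(b) and 4, it satisfies Eq.(5). Since Eq.(5) is $F$-linear in the derivation, it holds for $D$. ∎

We now introduce notation for the weights that remain undetermined. For a subspace $A\subseteq\mathbb Q^d$, let $\Xi_A\subset\mathbb Q^P$ consist of the directions that change only $W^1$, by a matrix vanishing on $A$. Then $\dim\Xi_A=4n_1\operatorname{codim}A$. Let $S_A=\{w\in S:x(w)\notin A\}$.

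Add a symbol $\bot$ below all subspaces in the inclusion order, with $\Xi_\bot=\mathbb Q^P$, $S_\bot=S$ and $\bot+\mathbb Qx=\mathbb Qx$. Call $A$ *proper* if $A\neq\mathbb Q^d$, which includes $A=\bot$. We say that $S$ has *slack $s$ above $A_0$* if $|S_A|\ge\dim\Xi_A+s$ for every proper $A\supseteq A_0$. Definition 2 is the case $A_0=\bot$. We write $F\Xi_A$ for the $F$-span of $\Xi_A$.

**Lemma 6.** *Let $S$ be separated. Let $D$ kill all $y_w$, $w\in S$, and satisfy $D\theta\in F\Xi_{A_0}$.*

*(a) If $S$ has slack $0$ above $A_0$ and $D$ has zero defect on $S$, then $D\theta=0$.*

*(b) If $S$ has slack $1$ above $A_0$ and $D$ has rational defects on $S$, then $\lambda_D$ vanishes on all exponents along the strings of $S$.*

*Proof.* (a) Suppose that $0\ne D\theta\in F\Xi_A$ for a proper $A\supseteq A_0$. On the quantities computed along $S$, the derivation $D$ agrees with a nontrivial combination of the directional derivatives along a basis of $\Xi_A$. Apply Lemma 5 to these derivatives and $S_A$. Eq.(5) gives $D\theta\in F\Xi_{A+\mathbb Qx(w)}$ for some $w\in S_A$, which strictly enlarges $A$. Repeating, we reach $\Xi_{\mathbb Q^d}=0$, a contradiction.

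(b) Suppose that $D\theta\in\rho+F\Xi_A$ with $\rho\in\mathbb Q^P$ and $A\supseteq A_0$ proper. Subtract from $D$ the combination of partial derivatives with coefficients $D\theta-\rho$. The result $D_*$ has $D_*\theta=\rho$ and the same defects as $D$.

Thus $D$ is a combination of $D_*$, with coefficient $1$, and of $\dim\Xi_A$ rational directional derivatives. Lemma 5 applies to $S_A$. By Eq.(5), all components of $D\theta$ outside $W^1$ are rational, and $(DW^1)x(w)$ is rational for some $w\in S_A$. Hence $D\theta\in\mathbb Q^P+F\Xi_{A+\mathbb Qx(w)}$.

Repeating gives $D\theta\in\mathbb Q^P$. Now apply Lemma 4 to the whole of each string in $S$, with $k=\mathbb R(\theta)$, using Lemma 3(a). ∎

To prove Theorem 1, let $\theta$ be the identity map on a ball. A vector in the kernel of the Jacobian over $F$ defines a combination of partial derivatives that kills all $y_w$. By Lemma 6(a), this vector is zero. So some $P\times P$ minor is a nonzero analytic function on $\mathbb R^P$, and its zero set is closed and has measure zero. ∎

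### B.2 Proof of Theorem 2

We need one more lemma. Let $X_1,\dots,X_m\in F$ be algebraically independent over a subfield $k$. Call $\zeta\in\mathcal O$ *monomial of degree* $a\in\mathbb Z^m$ if $e^\zeta=\kappa X^a$ with $\kappa\in k$.

**Lemma 7.** *In the identities below, assume that all arguments are monomial and all coefficients lie in $k$. Assume that the degrees of the arguments on the left are linearly independent.*

*(a) Suppose that $\alpha_1,\dots,\alpha_p\neq0$ and*

$$\alpha_0+\sum_{j=1}^p\alpha_j\sigma(u_j)\tanh v_j=\alpha'_0+\sum_{j=1}^p\alpha'_j\sigma(u'_j)\tanh v'_j .$$

*Then $\alpha'_0=\alpha_0$, and there are a permutation $\pi$ and signs $\varepsilon_j$ with $u'_{\pi(j)}=u_j$, $v'_{\pi(j)}=\varepsilon_jv_j$ and $\alpha'_{\pi(j)}=\varepsilon_j\alpha_j$.*

*(b) Suppose that $\beta\ne0$ and $\beta\sigma(t)+\sigma(u)\tanh v=\beta'\sigma(t')+\sigma(u')\tanh v'$. Then $(\beta',t',u',v')=(\beta,t,u,v)$.*

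*Proof.* Work in the Laurent polynomial ring $k[X^{\pm1}]$. A sigmoid factor has denominator $1+\kappa X^a$, and a tanh factor has denominator $1+\kappa^2X^{2a}$. Up to units, the irreducible divisors of the numerator and denominator of such a factor are polynomials in $X^{a_0}$, where $a_0$ is a primitive vector on the line $\mathbb Qa$. Factors on different lines therefore share no divisor.

It follows that the left side has a pole belonging to each of its lines. Each of these lines must also occur on the right. The two sides have equally many factors, so their lines correspond bijectively.

Choose a primitive monomial $Z_l$ for each line. The $Z_l$ are algebraically independent. On either side, every factor is a nonconstant rational function of one $Z_l$, and every $Z_l$ is used once. A mixed derivative in two different variables is nonzero exactly when they belong to the same product. So both sides group the variables in the same way, and corresponding terms differ by constants.

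For a product term this constant is zero. Indeed, if $B$ and $C$ are nonconstant and $\gamma\ne0$, then $B(Z)C(Z')-\gamma$ has tensor rank two and is not a product. Thus corresponding products are equal, and their factors are proportional. What remains is $\alpha_0=\alpha_0'$ in (a), and $\beta\sigma(t)=\beta'\sigma(t')$ in (b).

At $Z=0$ and $Z=\infty$, a sigmoid factor takes the values $0,1$ in some order, while a tanh factor takes the values $-1,1$. Proportional factors are therefore two equal sigmoids, or two tanh factors equal up to sign. Since $\sigma$ and $\tanh$ are injective on $\mathbb R$, the conclusions follow. ∎

**Reduction to two analytic networks.** The set

$$\mathcal B=\{\theta:\ Y_S(\theta')=Y_S(\theta)\text{ for some }\theta'\notin\mathcal G\theta\}$$

is definable in $\mathbb R_{\mathrm{an},\exp}$. By Fact 2, it suffices to show that it has empty interior.

Suppose not. By Fact 2, on some ball there is an analytic map $\theta'=\theta'(\theta)$ with $Y_S(\theta')=Y_S(\theta)$ and $\theta'\notin\mathcal G\theta$ everywhere. By Theorem 1 and the chain rule, its Jacobian is invertible at some point. After shrinking the ball, both $\theta$ and $\theta'$ are networks in the sense of A.1, so all the lemmas apply to both. We use primes for the quantities of $\theta'$.

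Assume that $\theta'-\theta\in F\Xi_A$ for a proper $A$, as is true for $A=\bot$. Let $w$ be a longest string of $S_A$. We will prove that, after applying an element of $\mathcal G$ to $\theta'$,

$$\theta'-\theta\in F\Xi_{A+\mathbb Qx(w)}.\tag{6}$$

Repeating this gives $\theta'\in\mathcal G\theta$, the desired contradiction.

Put $S^\circ=S_A\setminus\{w\}$. This set has slack $1$ above $A$. Let $T$ be its set of prefixes, and let $K=K(T)$ be the field of the first network. Let $V$ be the $\mathbb Q$-span of the exponents of the first network on $T$. Let $H$ be the $\mathbb Q$-span of the exponents of both networks on $T$.

**Step 1: for every $\zeta\in H$, the function $e^\zeta$ is algebraic over $K$.**

Let $D$ kill $K$. Then $D\theta=0$ and $D$ has zero defect on $V$. Choose $\zeta_1,\dots,\zeta_p\in H$ forming a basis modulo $V+\mathbb R$. By Lemma 1, there are derivations $D_j$ with $D_j\theta=0$, zero defect on $V$, and $q_{D_j}(\zeta_l)=\delta_{jl}$. Put

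$$D_0=D-\sum_{j=1}^pq_D(\zeta_j)D_j .$$

Each of $D_0,\dots,D_p$ kills $K$ and has rational defects on $H$. In particular, each kills $y'_v=y_v$ for $v\in S^\circ$. Also $D_j\theta'=D_j(\theta'-\theta)\in F\Xi_A$.

Lemma 6(b), applied to the *second* network, shows that $\lambda_{D_j}$ vanishes on its exponents on $T$. It also vanishes on $V$. Hence $\lambda_D=0$ on $H$. Since $D$ was any derivation killing $K$, Step 1 follows.

**Step 2: both networks are monomial along $w$.**

Let $k$ be the common kernel of all derivations with $D\theta=0$ and zero defect on $H$. These derivations kill $K$. So $k$ contains $K$, and by Step 1 it contains $e^\zeta$ for all $\zeta\in H$. By Lemma 6(a) for the second network and $S^\circ$, it also contains $\theta'$.

List the exponents of the first network along $w$ in order of computation, followed by those of the second network. Delete each one that lies in the $\mathbb Q$-span of $H$, $\mathbb R$ and its predecessors. Call the remaining ones $\eta_1,\dots,\eta_m$. Each $\eta_j$ is algebraic over $k(e^{\eta_1},\dots,e^{\eta_{j-1}})$. By Lemma 2, their exponentials are algebraically independent over $k$.

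For a common denominator $M$ of the deleted relations, put $X_j=e^{\eta_j/M}$. Every exponent of either network along $w$ is then monomial in $X$.

No exponent of the first network at $w^-$ or $w$ was deleted. Otherwise, by Step 1, its exponential would be algebraic over the field generated by $K$ and the exponentials of its predecessors. This contradicts Lemma 3(b), applied to $T$ together with the prefixes of $w^{--}$. Thus these exponents have linearly independent degrees.

**Step 3: matching the cells.**

Applying an element of $\mathcal G$ to $\theta'$ only permutes and negates its exponents, so they remain monomial.

Apply Lemma 7(a) to $y_w=y'_w$. After a signed permutation of layer $L$, we have $r'=r$ and $r_0'=r_0$, and the following statement holds for $\ell=L$:

$$(*_\ell)\qquad\text{the two networks have the same }c\text{ and }z_o\text{ at }(w,\ell).$$

Assume $(*_\ell)$. Expand one entry of $z_o=z_o'$ using Eq.(1) and the formula for $h$ in Eq.(2). By Lemma 7(a), each entry of $c'^{\,\ell}_{w^-}$ equals, up to sign, a cell of the first network at $(w^-,\ell)$ or, if $\ell\ge2$, at $(w,\ell-1)$.

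Let $k_1$ be generated over $k$ by the $X_j$ that come from exponents of the first network preceding the site $(w,\ell)$. It contains $c^\ell_{w^-}$, and by the previous paragraph it also contains $c'^{\,\ell}_{w^-}$. The remaining $X_j$ are algebraically independent over $k_1$, and all exponents along $w$ are monomial in them over $k_1$. We can therefore apply Lemma 7(b) over $k_1$ to each entry of $c^\ell_w=c'^{\,\ell}_w$. Together with $(*_\ell)$, this gives

$$z'^{\,\ell}_w=z^\ell_w,\qquad c'^{\,\ell}_{w^-}=c^\ell_{w^-}.\tag{7}$$

Now apply Lemma 7(a) over $k$ to every row of $z^\ell_w=z'^{\,\ell}_w$. The pairing and signs are dictated by the equalities $v'=\pm v$ between cells. The cells of the first network are linearly independent, so the pairing and signs are the same for all rows. By Eq.(7), the pairing is the identity with positive signs on the cells at $(w^-,\ell)$. Hence $U'^{\,\ell}=U^\ell$.

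If $\ell\ge2$, the rest of the pairing is a signed permutation of layer $\ell-1$. Apply it to $\theta'$, which changes no state in layers $\ell,\dots,L$. We obtain $W'^{\,\ell}=W^\ell$, $b'^{\,\ell}=b^\ell$ and $(*_{\ell-1})$. If $\ell=1$, the constant terms give $W'^{\,1}x(w)=W^1x(w)$.

We have found $\gamma\in\mathcal G$ with $\gamma\theta'-\theta\in F\Xi_{\mathbb Qx(w)}$. For $A=\bot$, this is Eq.(6). For $A\ne\bot$, both $\theta'$ and $\gamma\theta'$ agree with $\theta$ outside $W^1$. Then $\gamma$ fixes the generic tuple $(r,W^L,\dots,W^2)$ and is the identity. So $W'^{\,1}-W^1$ vanishes on both $A$ and $x(w)$, and Eq.(6) holds again. ∎

### B.3 Proof of Theorem 3

Conditions 1 and 2 clearly preserve the next-token distributions. We prove the converse.

Fix a token $a$ and consider strings consisting only of $a$. On these strings, the log-ratio of the probabilities of the first two tokens is a network of the form (1)–(3) with input dimension one. Its input matrix is column $a$ of the token table, and its readout is the difference of the first two rows of $(R,R_0)$. Let $P_1$ be its number of weights. The $P_1+2$ strings $a^3,a^5,a^7,\dots$ form a test set with slack $2$.

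The map from the weights of the language model to these $P_1$ weights is a submersion, since $\tilde b$ moves column $a$ freely. So almost every language model satisfies the conclusions of Theorems 1 and 2 for all tokens simultaneously.

Let a second model have the same distributions. For each $a$, Theorem 2 gives $\gamma_a\in\mathcal G$ matching column $a$ of the token table, all $U^\ell$, all $W^\ell,b^\ell$ with $\ell\ge2$, and the scalar readout. A generic tuple $(r,W^L,\dots,W^2)$ has trivial stabilizer, so all $\gamma_a$ coincide. This proves item 1, and after this signed permutation the two models have the same hidden states on every string.

By Theorem 1, the vectors $(h^L_w,1)$ span $\mathbb R^{n_L+1}$, because they form the block of the Jacobian belonging to $(r,r_0)$. Equality of all logit differences therefore gives item 2.

Finally, suppose that $n_0\le\min(4n_1,d-1)$. For almost every model, both $\widetilde W$ and the matrix with columns $E_a-E_1$ have rank $n_0$. The token table determines their product. A factorization of a rank-$n_0$ matrix through $\mathbb R^{n_0}$ is unique up to an invertible matrix $Q$. Hence, for some vector $u$,

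$$E'=QE+u\mathbf 1^\top,\qquad\widetilde W'=\widetilde WQ^{-1},\qquad\tilde b'=\tilde b-\widetilde WQ^{-1}u .$$

This is an invertible affine change of the embedding coordinates. ∎
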